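# Minimax Estimation of the Fermat Distance from Noisy Functional Data at Slowly Growing Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fermat distance is a density-sensitive metric through which unlabeled curves can inform a classifier. For $n$ noisy curves on a $d$-dimensional manifold, each measured at $J$ grid points, Tan, Jian and Zang (2026) proved that it can be estimated consistently when $J$ grows faster than $n^{5/(2d)}\log n$. We show that no relation between $J$ and $n$ is needed. We construct an estimator that is uniformly consistent whenever $n\to\infty$ and $J\to\infty$, and that attains any fixed accuracy with bounded $J$ and failure probability $O(e^{-cn})$. The measurement errors need only bounded variances, and their unknown laws may all differ. For $d\ge2$ and $J\le n^\kappa$ with $\kappa<2/(d+4)$, we prove that the minimax risk is of exact order $J^{-1}+(J\log n)^{-1/2}$. As a consequence, the weighted $k$-nearest-neighbor classifier has exponentially small excess risk within clusters under a sampling condition that does not involve the unlabeled sample size.

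## 1 Introduction

In many collections of functional data, such as stellar spectra, curves are plentiful and labels are scarce. If the curves lie on a low-dimensional manifold and labels tend to agree within regions of high density (Rigollet, 2007), the unlabeled curves can be used to learn a metric that shortens paths through those regions. The Fermat distance is such a metric. For error-free vectors, it is the limit of rescaled power-weighted shortest paths through the sample (Hwang et al., 2016; Groisman et al., 2022; Fernández et al., 2023).

Curves, however, are recorded at finitely many points and with error. Tan, Jian and Zang (2026), henceforth TJZ, smooth each curve with a bandwidth $b$ and compute shortest paths through the smoothed curves. Their Theorem 2 assumes sub-Gaussian errors, $b^2n^{1/d}\to0$ and $Jbn^{-2/d}/\log(nJ)\to\infty$. For the power-$\alpha$ distance, it bounds the probability of a uniform error larger than $\varepsilon$ by
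$$
\exp\big(-C_\varepsilon n^{\frac{1-\lambda}{d+2\alpha}}\big)+\exp\big(-CJbn^{-2/d}\varepsilon^2\big),\qquad \lambda\in\big(\tfrac{\alpha-1}{\alpha},1\big). \tag{1.1}
$$
Their Theorem 3 carries both terms into the classification risk. The conditions force $J\gg n^{5/(2d)}\log n$, so adding unlabeled curves can void the guarantee. TJZ ask whether another approach can benefit from such curves under sparse or moderate designs.

To our knowledge, this question has remained open. Tan and Zang (2026) and Taupin (2026) treat error-free vectors. Work on manifold deconvolution (Genovese et al., 2012; Capitao-Miniconi et al., 2023) estimates a support or a distribution in a fixed finite dimension, with one noise law shared by all observations. We work in the model of TJZ, under weaker assumptions on the errors. Our contributions are as follows.

- We construct an estimator whose error is at most $\varepsilon$ with probability at least $1-C_\varepsilon e^{-c_\varepsilon n}$, for small $\varepsilon$ and every $J\ge C/\varepsilon$. This removes the growth condition on $J$ and the second term of (1.1), and raises the power of $n$ in the first term to one.
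- We show that the minimax risk is of order $J^{-1}+(J\log n)^{-1/2}$ for $d\ge2$ and $J\le n^\kappa$, $\kappa<2/(d+4)$. The lower bound holds for all $J$, so uniform consistency is possible if and only if $J\to\infty$.
- We obtain an exponential bound on the excess risk within clusters with no term that deteriorates as unlabeled curves are added.

The main device is a kernel weight that is multilinear in the measurements, so that its mean does not depend on the error laws. Replacing an exponential by a product of linear factors is familiar from McLeish (1974). Gaining a logarithm through unbiased estimation of an approximating function goes back at least to Lepski et al. (1999). Our rate has the same form as the Wasserstein rate for binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). The difficulty here is that the measurements of a curve are not replicates of one parameter, and the support is an unknown manifold in a function space.

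Section 2 introduces the model and the weights, and Section 3 defines the estimator. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Supplementary Material at the end.

## 2 Model and Methodology

### 2.1 Model and Data

Write $\|\cdot\|$ for the norm of $\mathcal L^2=\mathcal L^2([0,1])$ and $|\cdot|$ for the Euclidean norm. Let $\mathcal M\subset\mathcal L^2$ be an unknown smooth, compact, connected $d$-dimensional submanifold without boundary, with tangent spaces $T_x$ and geodesic distance $d_{\mathcal M}$. The curves $X_1,\dots,X_n$ are independent copies of $X$, which has density $f$ with respect to the volume measure of $\mathcal M$. We observe
$$
\tilde X_{ij}=X_i(t_j)+\epsilon_{ij},\qquad t_j=j/J,\quad j=1,\dots,J.
$$
The first $n_\ell$ curves carry labels $Y_i\in\{0,1\}$. A constant $R\ge1$, specified in Assumption A below, bounds the regularity of the model.

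### 2.2 Fermat Distance

For $\alpha\ge1$ and $\beta=(\alpha-1)/d$, the Fermat distance is
$$
d_{\mathcal M,\alpha}(x,x')=\mu\inf_\gamma\int_0^1 f\{\gamma(s)\}^{-\beta}\|\gamma'(s)\|\,ds ,
$$
where $\gamma$ ranges over piecewise $C^1$ paths in $\mathcal M$ from $x$ to $x'$. The factor $\mu=\mu_{\alpha,d}>0$ is the normalizing constant used by TJZ. Its value plays no role here.

### 2.3 Multilinear Kernel Weights

Let $I_1v$ and $I_2v$ be the piecewise linear interpolants of the values $v(t_j)$ with odd and even $j$, respectively, extended linearly to $[0,1]$. For an integer $D$, define
$$
\Pi v=\Big(\sqrt D\int_{(l-1)/D}^{l/D}v\Big)_{l=1}^D\in\mathbb R^D,
\qquad Av=\Pi I_1v=\frac1J\sum_{j\text{ odd}}v(t_j)\,a_j .
$$
The vectors $a_j\in\mathbb R^D$ are known and bounded uniformly in $j$ and $J$. For a bandwidth $g\in(0,1]$, let
$$
K_g(u)=\prod_{l=1}^D\Big(\frac{\sin u_l}{u_l}\Big)^{N}\cos^m\Big(\frac{u_l}m\Big),
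\qquad N=2d+6,\quad m=\lceil 4R/g\rceil .
$$
Given a location $y\in\mathbb R^D$ and a pilot curve $z$ in the range of $I_2$, we give the $i$th curve the weight
$$
W_i(y,z,g)=\bigg[\prod_{j\text{ odd}}\Big\{1+\frac{\tilde X_{ij}-z(t_j)}{Jg}\,a_j\cdot\nabla\Big\}K_g\bigg]\Big(\frac{Az-y}{g}\Big). \tag{2.1}
$$

If each factor $1+w$ were replaced by $e^w$, this would be the ordinary weight $K_g\{(A\tilde X_i-y)/g\}$, which the errors blur at scale $J^{-1/2}$. In (2.1) the errors cause no bias. The price is a deterministic discrepancy between $1+w$ and $e^w$. The pilot curve and the cosine factor control this discrepancy down to bandwidths of order $1/J$.

## 3 Estimation

The estimator has a bandwidth $h$. It also uses constants $D,C_*,c_*,C_\sharp$, which depend only on $(d,R)$ and are fixed in Section A.

### 3.1 Pooled Trajectory Reconstruction

Take three disjoint groups of $\lfloor n/3\rfloor$ curves. Start with all locations $y$ in
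$$
\mathcal Y=(h/\sqrt D)\mathbb Z^D\cap[-2R,2R]^D
$$
and with pilots $z_y=0$. Make three passes, with bandwidths $g=\sqrt h,\ h,\ h$, each using a fresh group. In each pass, do the following for every remaining $y$.

1. Form $\xi_i=W_i(y,z_y,g)\,(1,I_2\tilde X_i)\in\mathbb R\times\mathcal L^2$.
2. Let $(\hat p_y,\hat Z_y)$ be the group average of $\xi_i\,\mathbf 1\{\|\xi_i\|\le V_gg^{-d-2}\}$, where $V_g=C_*g^d\exp\{C_*/(Jg^2)\}$.
3. Discard $y$ if $\hat p_y<c_*g^d$. Otherwise replace $z_y$ by $\hat Z_y/\hat p_y$.

Thresholding a band-limited kernel estimate follows Genovese et al. (2012). Local averaging is a standard tool of manifold fitting (Yao et al., 2023).

### 3.2 Fermat Distance Estimation

Let $r=C_\sharp h$. For each surviving $y$, let $\hat T_y$ be a $d$-dimensional linear subspace that best fits, in least squares, the vectors $z_{y'}-z_y$ with $y'$ surviving and $\|z_{y'}-z_y\|\le2r$. Put
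$$
F_y=z_y+\hat T_y,\qquad \hat f_y=\hat p_y\Big/\int_{F_y}K_h\{(\Pi w-y)/h\}\,dw .
$$

In each plane $F_y$, take the points of a cubic lattice of mesh $h^2$ that lie within distance $r$ of $z_y$. These points $w$ are the vertices of a graph, and each carries the value $\hat f_w=\hat f_y$. Join $w$ and $w'$ if $\|w-w'\|\le2h$, with weight
$$
\mu\|w-w'\|\big(\hat f_w^{-\beta}+\hat f_{w'}^{-\beta}\big)/2 .
$$
For $v,v'\in\mathcal L^2$, let $\hat d(v,v')$ be the shortest-path distance between the vertices nearest to $v$ and $v'$. If any step is undefined, set $\hat d=0$.

Fitted patches are used in a similar way by Aamari and Levrard (2019), and density-weighted graphs by Sajama and Orlitsky (2005) and Taupin (2026).

### 3.3 Semi-supervised Classification

Let $\hat X_i$ be any reconstruction of the $i$th labeled curve from its own measurements. Given $x$, select the $k$ labeled indices with the smallest $\hat d(x,\hat X_i)$, breaking ties by index. Give them weights $\hat w_i\propto\exp\{-\hat d(x,\hat X_i)/\sigma\}$ that sum to one, and set
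$$
\hat\phi(x)=\mathbf 1\Big\{\sum_i\hat w_iY_i>1/2\Big\}.
$$
This is the weighted $k$-NN rule of TJZ with our distance estimator.

## 4 Theoretical Results

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(d,\alpha,R)$ and may change between occurrences.

**Assumption A**

- (A1) $\operatorname{dist}(x'-x,T_x)\le R\|x'-x\|^2$ for all $x,x'\in\mathcal M$.
- (A2) $1/R\le f\le R$, and $|f(x)-f(x')|\le R\|x-x'\|$ for all $x,x'\in\mathcal M$.
- (A3) Each $x\in\mathcal M$ and its derivative in $t$ are bounded by $R$, and the derivative is $R$-Lipschitz.
- (A4) The vectors $(X_i,\epsilon_{i1},\dots,\epsilon_{iJ})$ are independent across $i$. Given $X_i$, the errors $\epsilon_{ij}$ are independent, with mean zero and variance at most $R$.

Every model covered by Theorem 2 of TJZ satisfies Assumption A for some $R$. Condition (A1) is Federer's (1959) reach condition, which holds for a compact smooth submanifold. Condition (A2) holds for a positive $C^1$ density. Condition (A3) follows from their almost sure bound on the second derivative, since $\mathcal M$ is bounded in $\mathcal L^2$ and $f>0$. Condition (A4) is weaker than their error assumption: it allows heavy tails and error laws that depend on the curve.

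**Theorem 1.** *Let $d\ge1$ and $\alpha\ge1$. There are constants $C_0,h_0>0$, depending only on $(d,\alpha,R)$, with the following property. Under Assumption A, if $n\ge3$ and $C_0/J\le h\le h_0$, then outside an event of probability at most*
$$
\delta_{n,J,h}=Ch^{-D}\exp\big\{-c\,nh^{d+4}e^{-C/(Jh^2)}\big\}
$$
*we have, for all $x,x'\in\mathcal M$ and $v,v'\in\mathcal L^2$,*
$$
|\hat d(v,v')-d_{\mathcal M,\alpha}(x,x')|\le C\big(h+\|v-x\|+\|v'-x'\|\big). \tag{4.1}
$$
*In particular, $\sup_{x,x'\in\mathcal M}|\hat d(x,x')-d_{\mathcal M,\alpha}(x,x')|\le Ch$.*

The proof is in Section A. To compare with (1.1), fix a small $\varepsilon$ and take $h=\varepsilon/C$. Then, uniformly over $J\ge C_0/h$,
$$
P\Big(\sup_{x,x'\in\mathcal M}|\hat d(x,x')-d_{\mathcal M,\alpha}(x,x')|>\varepsilon\Big)\le C_\varepsilon e^{-c_\varepsilon n}.
$$
If $J\to\infty$ at any speed, the single choice $h=J^{-1/2}+1/\log n$ eventually serves every $\varepsilon$, with failure probability at most $\exp\{-cn/(\log n)^{d+4}\}$.

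To describe the best attainable accuracy, define
$$
\mathfrak R_{n,J}=\inf_{\tilde d}\ \sup\ E\sup_{x,x'\in\mathcal M}|\tilde d(x,x')-d_{\mathcal M,\alpha}(x,x')| .
$$
The infimum is over all estimators, and the outer supremum is over all models satisfying Assumption A.

**Theorem 2.** *Let $d\ge2$, $\alpha>1$ and $0<\kappa<2/(d+4)$, and let $R$ exceed a constant depending only on $d$. For all $n\ge3$ and $J\ge1$,*
$$
c\Big\{\frac1J+\frac1{\sqrt{J\log n}}\Big\}\le\mathfrak R_{n,J}\le C\Big\{\frac1J+\frac1{\sqrt{\min(J,n^\kappa)\log n}}\Big\},
$$
*where $C$ may also depend on $\kappa$. The lower bound holds even when the errors are known to be standard normal. In particular, as $n\to\infty$, $\mathfrak R_{n,J}\to0$ if and only if $J\to\infty$.*

The proof is in Section B. For $J\le n^\kappa$ the bounds match and quantify the value of unlabeled curves for distance estimation. Additional curves reduce the risk at the rate $(J\log n)^{-1/2}$ until $\log n$ is of order $J$. After that, the grid limits the accuracy to $1/J$. Cai and Yuan (2011) found a similar limit for mean estimation on a common grid. Both terms are smaller than $J^{-2/5}$, the usual error of smoothing one twice differentiable curve.

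We now turn to classification. Let $\eta(x)=P(Y=1\mid X=x)$ and $\phi^*=\mathbf 1\{\eta>1/2\}$, and let $\mathcal U\subset\mathcal M$ be the union of the clusters. As in TJZ, the risk within clusters is $\mathcal R_{\mathcal U}(\phi)=P\{Y\ne\phi(X),X\in\mathcal U\}$, which is evaluated at an error-free test curve.

**Assumption B**

- (B1) $|\eta-1/2|\ge\eta_0>0$ on $\mathcal U$.
- (B2) $\eta$ is $L$-Lipschitz with respect to $d_{\mathcal M,\alpha}$.
- (B3) Given all curves and errors, the labels are independent, with means $\eta(X_i)$.

**Theorem 3.** *Suppose that Assumptions A and B hold, $\sigma\ge\sigma_0>0$, and $E\|\hat X_i-X_i\|^2\le\nu$ for $i\le n_\ell$. There are $c_0,c>0$, depending only on $(d,\alpha,R,\eta_0,L,\sigma_0)$, such that if $n\ge3$, $C_0/J\le h\le c_0$ and $\nu/c_0\le k/n_\ell\le c_0$, then*
$$
E\{\mathcal R_{\mathcal U}(\hat\phi)\}-\mathcal R_{\mathcal U}(\phi^*)\le3e^{-ck}+\delta_{n,J,h}.
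$$

The proof is in Section C. With $h=c_0$, the last term is exponentially small in $n$. Local linear smoothing gives $\nu=O(J^{-4/5})$ (Tsybakov, 2009, Section 1.6). The choice $k\asymp n_\ell/\log n_\ell$ of TJZ therefore needs only $J\ge C(\log n_\ell)^{5/4}$, and $k=\lfloor c_0n_\ell\rfloor$ needs only that $J$ exceed a constant. Neither condition involves the number of unlabeled curves.

## 5 Discussion

A sampling rate polynomial in $n$ is not intrinsic to learning the Fermat distance from noisy curves. When measurements are pooled across curves, any diverging rate suffices.

Several limits remain. Our results concern a new estimator, and do not decide whether the estimator of TJZ is consistent under weaker conditions. Ours uses the bound $R$, and its cost is a polynomial in $n$ and $J$ whose degree grows with $D$. We do not determine the minimax rate for $J\ge n^{2/(d+4)}$ or for $d=1$. Finally, Theorem 3 removes the cost of unlabeled curves from the risk bound, but does not assert that every supervised classifier has a slower rate.

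## Supplementary Material

### A Proof of Theorem 1

The constants $C_0$ and $h_0$ are chosen last, large and small respectively. No other constant depends on them. Throughout, $g\in\{h,\sqrt h\}$, so $Jg\ge C_0$.

#### A.1 Geometric preliminaries

**Lemma 1.** *Under (A1)–(A3), the following hold for all $x,x'\in\mathcal M$.*

*(i) $\|\exp_xv-x-v\|\le R\|v\|^2$ for all $v\in T_x$. On a ball of radius $c$, the map $\exp_x$ is a diffeomorphism onto the geodesic ball, with Jacobian $1+O(\|v\|^2)$.*

*(ii) $d_{\mathcal M}(x,x')\le\|x-x'\|+C\|x-x'\|^2\le C\|x-x'\|$. The volume of $\mathcal M\cap B(x,s)$ is at most $Cs^d$ for all $s>0$, and at least $cs^d$ for $s\le1$.*

*(iii) For a suitable $D=D(d,R)$, we have $\|x-x'\|/2\le|\Pi(x-x')|\le\|x-x'\|$. Consequently $|\Pi v|\ge\|v\|/2$ for $v\in T_x$.*

*Proof.* (i) The acceleration of a unit-speed geodesic is normal to $\mathcal M$, so (A1) bounds its norm by $2R$. This gives the first inequality, and shows that geodesic loops have length at least $1/R$. By the Gauss equation, the sectional curvatures are at most $CR^2$ in absolute value. Klingenberg's lemma then bounds the injectivity radius from below, and Rauch's comparison theorem gives the Jacobian (Petersen, 2016).

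(ii) Let $v_1,v_2$ lie within distance $s<1/(2R)$ of $\mathcal M$, with nearest points $x_1,x_2$. Since $v_1-x_1\perp T_{x_1}$, (A1) gives $\langle v_1-x_1,x_2-x_1\rangle\le Rs\|x_1-x_2\|^2$. Adding the symmetric inequality yields
$$
(1-2Rs)\|x_1-x_2\|\le\|v_1-v_2\|.
$$
Thus a chord of length $l\le1/(2R)$ projects to a path in $\mathcal M$ of length at most $l/(1-Rl)$.

The volume of $\mathcal M$ is at most $R$ by (A2). Connectedness, part (i) and a packing argument therefore bound its geodesic diameter by $C$, which handles longer chords. The volume bounds follow from (i) and the comparison of distances.

(iii) Let $w=(x'-x)/\|x'-x\|$ and $s\in(0,1)$. If $\|x'-x\|\ge s$, put $w_s=w$. Otherwise, let $e$ be the initial unit velocity of a minimizing geodesic from $x$ to $x'$, and put $w_s=\{\exp_x(se)-x\}/s$. By (i) and (ii), both $w$ and $w_s$ are then within $Cs$ of $e$.

In either case $\|w-w_s\|\le Cs$, and $w_s$ is $(2R/s)$-Lipschitz in $t$ by (A3). Hence $w$ is within $Cs+2R/(sD)$ of the step functions on $D$ equal cells. Choose $s$ and then $D$ to make this at most $1/2$. The claim follows because $|\Pi w|$ is the norm of the orthogonal projection of $w$ onto these step functions. ∎

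For $y\in\mathcal Y$, let $x_y$ minimize $|\Pi x-y|$ over $\mathcal M$, and write $u(x)=(\Pi x-y)/g$. Lemma 1(iii) gives
$$
\|x-x_y\|\le4g|u(x)|,\qquad x\in\mathcal M. \tag{A.1}
$$
Using $|u(x)|\ge|u(x_y)|$ and summing over dyadic shells with Lemma 1(ii), we obtain
$$
E\big[\|X-x_y\|^l\{1+|u(X)|\}^{-d-4}\big]\le\frac{Cg^{d+l}}{1+|u(x_y)|},\qquad l=0,1,2. \tag{A.2}
$$

By (A3), both $I_1x$ and $I_2x$ are uniformly within $CJ^{-2}$ of $x\in\mathcal M$. Put $|v|_J^2=J^{-1}\sum_{j\text{ odd}}v(t_j)^2$. For $z$ in the range of $I_2$, we have $|z|_J\le C\|z\|$, by equivalence of norms for affine functions on each interval. Applying this to $z-I_2x$ gives
$$
|z-x|_J\le C(\|z-x\|+J^{-2}),\qquad x\in\mathcal M. \tag{A.3}
$$

#### A.2 Moments of the weights

**Lemma 2.** *Let $y\in\mathcal Y$, and let $z$ be a fixed curve in the range of $I_2$ such that*
$$
\tau:=\frac{\|z-x_y\|^2+g^2}{Jg^2}\le1 .
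$$
*Write $W_i=W_i(y,z,g)$. Then $\bar K(x)=E(W_i\mid X_i=x)$ does not depend on $i$ or on the error laws, and*
$$
|\bar K(x)-K_g\{u(x)\}|\le C\tau\{1+|u(x)|\}^{-d-4}, \tag{A.4}
$$
$$
E(W_i^2\mid X_i=x)\le Ce^{C/(Jg^2)}\{1+|u(x)|\}^{-d-4}. \tag{A.5}
$$

*Proof.* **Derivatives of the kernel.** Write $\sin t/t=\frac12\int_{-1}^1e^{\mathrm ist}ds$. Differentiating and integrating by parts once shows that this function and all its derivatives are bounded by $\min(1,2/|t|)\le3/(1+|t|)$.

For $|t|\le m$, we have $1/2\le\cos(t/m)\le e^{-t^2/(2m^2)}$. So the $l$th derivative of $\cos(t/m)$ is bounded there by $(2/m)^l\cos(t/m)$, for every $l\ge0$.

Set $\Lambda=(N+2)\sqrt D$. Leibniz's rule gives, for $u\in[-m,m]^D$, every $l\ge0$ and all vectors $v_1,\dots,v_l$,
$$
|(v_1\cdot\nabla)\cdots(v_l\cdot\nabla)K_g(u)|\le\mathcal E(u)\prod_{j=1}^l\Lambda|v_j|,
\qquad \mathcal E(u)=C(1+|u|)^{-N}e^{-|u|^2/(2m)}. \tag{A.6}
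$$
Here $C$ does not depend on $l$ or $m$. On all of $\mathbb R^D$, we also have
$$
|K_g(u)|+|\nabla K_g(u)|\le C(1+|u|)^{-N}. \tag{A.7}
$$

**Size of the factors.** Fix $X_i=x$ and put
$$
b_j=\frac{x(t_j)-z(t_j)}{Jg}\,a_j,\qquad s=\sum_{j\text{ odd}}|b_j|^2,\qquad
\tilde u=\frac{Ax-y}g=\frac{Az-y}g+\sum_{j\text{ odd}}b_j .
$$
Since $|Ax-\Pi x|\le CJ^{-2}$, we have $\tilde u\in[-m,m]^D$ and $|\tilde u-u(x)|\le C/J\le C\tau$.

The bound $|x(t_j)-z(t_j)|\le2R+\sqrt J\,|x_y-z|_J$, together with (A.3) and $\tau\le1$, gives $|b_j|\le C$. By (A.1) and (A.3),
$$
s\le\frac{C|x-z|_J^2}{Jg^2}\le C\Big(\frac{|\tilde u|^2}J+\tau\Big)\le C\tau(1+|\tilde u|^2). \tag{A.8}
$$

**Expansion in the errors.** The kernel $K_g$ is the Fourier transform of a compactly supported probability measure. Entire functions of $\nabla$ therefore act on it term by term, and $e^{b\cdot\nabla}$ is translation by $b$. Expanding (2.1) over the subsets $S$ of the odd indices gives $W_i=\sum_Sc_S\prod_{j\in S}\epsilon_{ij}$, where
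$$
c_S=\bigg[\prod_{j\in S}\Big\{\frac{a_j\cdot\nabla}{Jg}e^{-b_j\cdot\nabla}\Big\}\prod_{j\notin S}\big\{(1+b_j\cdot\nabla)e^{-b_j\cdot\nabla}\big\}K_g\bigg](\tilde u).
$$
By (A4), the products of errors are conditionally orthogonal. Hence
$$
\bar K(x)=c_\varnothing,\qquad E(W_i^2\mid X_i=x)\le\sum_SR^{|S|}c_S^2 .
$$

The power series of $(1+w)e^{-w}$ has constant term one and no linear term. At $w=\Lambda|b_j|\le C$, the absolute values of its remaining terms sum to at most $C|b_j|^2$. Applying (A.6) term by term therefore gives
$$
|c_\varnothing-K_g(\tilde u)|\le Cs\,e^{Cs}\mathcal E(\tilde u),\qquad
|c_S|\le\Big(\frac C{Jg}\Big)^{|S|}e^{Cs}\mathcal E(\tilde u).
$$

Now $1/(2m)\ge g/(10R)\ge C_0/(10RJ)$. For large $C_0$, the middle bound in (A.8) shows that the Gaussian factor in $\mathcal E$ absorbs $e^{Cs}$:
$$
e^{Cs}\mathcal E(\tilde u)\le C(1+|\tilde u|)^{-N}.
$$
Thus $|c_\varnothing-K_g(\tilde u)|\le C\tau(1+|\tilde u|)^{2-N}$. Replacing $\tilde u$ by $u(x)$ with the help of (A.7) proves (A.4). Finally,
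$$
\sum_S\{C/(Jg)^2\}^{|S|}\le\{1+C/(Jg)^2\}^J\le e^{C/(Jg^2)},
$$
which proves (A.5). ∎

#### A.3 The three passes

**Lemma 3.** *There are constants $C_*,c_*,C_1$ and $\tau_0\le1$, depending only on $(d,R)$, with the following property. Run one pass at $y$ with a fixed pilot satisfying $\tau\le\tau_0$. With probability at least $1-2\exp\{-cng^{d+4}e^{-C/(Jg^2)}\}$:*

*(a) $|\hat p_y-EK_g\{u(X)\}|\le C(\tau+g^2)g^d$;*

*(b) $y$ is retained if $|\Pi x_y-y|\le g/2$;*

*(c) if $y$ is retained, then $|\Pi x_y-y|\le Cg$, and the new pilot satisfies*
$$
\|z_y-x_y\|\le C_1g,\qquad\operatorname{dist}(z_y-x_y,T_{x_y})\le Cg^2 .
$$

*Proof.* Given $X_i$, the weight $W_i$ and the curve $I_2\tilde X_i$ are independent, because they use disjoint measurements. Hence
$$
E\xi_i=E\{\bar K(X)(1,I_2X)\}.
$$
Also $E(\|I_2\tilde X_i\|^2\mid X_i)\le C$. By (A.2) and (A.5), we can choose $C_*$ so that $E\|\xi_i\|^2\le V_g$. With $t=g^{d+2}$, truncation at $V_g/t$ changes each mean by at most $t$.

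We use Bernstein's inequality in a Hilbert space, which follows from Theorem 3.4 of Pinelis (1994). For $n'$ independent centered vectors with norms at most $M$ and second moments at most $V$, it states that their average exceeds $t$ in norm with probability at most $2\exp\{-n't^2/(2V+2Mt/3)\}$. Take $n'=\lfloor n/3\rfloor$, $V=V_g$ and $M=2V_g/t$. With the stated probability,
$$
\big\|(\hat p_y,\hat Z_y)-E\{\bar K(X)(1,I_2X)\}\big\|\le2g^{d+2}. \tag{A.9}
$$
Part (a) follows from (A.2), (A.4) and (A.9).

For (b), note that $K_g\{u(x)\}\ge0$ on $\mathcal M$. If $|u(x_y)|\le1/2$, then $|u(x)|\le1$, and hence $K_g\{u(x)\}\ge c$, whenever $\|x-x_y\|\le g/2$. Lemma 1(ii) gives $EK_g\{u(X)\}\ge2c_*g^d$ for a constant $c_*$. Part (a) then gives $\hat p_y\ge c_*g^d$ when $\tau_0$ and $h_0$ are small.

For (c), (A.4) and (A.7) give $|\bar K(x)|\le C\{1+|u(x)|\}^{-d-4}$. If $y$ is retained, then by (A.2),
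$$
c_*g^d\le\hat p_y\le\frac{Cg^d}{1+|u(x_y)|}+2g^{d+2},
$$
so $|u(x_y)|\le C$. By (A.9) and $\|I_2X-X\|\le Cg^2$,
$$
z_y-x_y=\hat p_y^{-1}\big[E\{\bar K(X)(X-x_y)\}+O(g^{d+2})\big].
$$
The expectation has norm at most $Cg^{d+1}$, by (A.2) with $l=1$. Its component normal to $T_{x_y}$ has norm at most $Cg^{d+2}$, by (A1) and (A.2) with $l=2$. Dividing by $\hat p_y\ge c_*g^d$ completes the proof. ∎

Apply Lemma 3 to each pass, conditionally on the earlier groups. If the earlier passes succeeded, the pilot errors entering the three passes are at most $R$, $C_1\sqrt h$ and $C_1h$. The corresponding values of $\tau$ are at most
$$
\frac{R^2+1}{Jh},\qquad\frac{C_1^2+1}{Jh},\qquad\frac{C_1^2+1}{J}.
$$
For large $C_0$, all three are at most $\tau_0$, and the last is at most $h$.

Since $|\mathcal Y|\le Ch^{-D}$ and $g\ge h$, all passes succeed at all locations with probability at least $1-\delta_{n,J,h}$. We work on this event, and the rest of the proof is deterministic.

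Every survivor satisfies Lemma 3(c) with $g=h$, and
$$
\hat p_y\ge c_*h^d,\qquad\hat p_y=EK_h\{(\Pi X-y)/h\}+O(h^{d+1}). \tag{A.10}
$$
By Lemma 1(i), it also satisfies $\operatorname{dist}(z_y,\mathcal M)\le Ch^2$.

For any $x\in\mathcal M$, some $y\in\mathcal Y$ has $|\Pi x-y|\le h/2$. This $y$ survives by Lemma 3(b), and (A.1) gives
$$
\|x-x_y\|\le2h,\qquad\|x-z_y\|\le(C_1+2)h. \tag{A.11}
$$

#### A.4 Tangent spaces and density

Set $C_\sharp=8d(C_1+1)$. Fix a survivor $y$ and write $T=T_{x_y}$.

Each vector $z_{y'}-z_y$ used to fit $\hat T_y$ is within $Ch^2$ of $T$. This follows from (A1), because both endpoints are within $Ch^2$ of $\mathcal M$ and within $Ch$ of $x_y$. There are at most $C$ such vectors, because $|y'-y|\le Ch$. By least-squares optimality, each is also within $Ch^2$ of $\hat T_y$.

Let $e_1,\dots,e_d$ be an orthonormal basis of $T$. Applying (A.11) at $\exp_{x_y}(re_l)$ gives a survivor $y_l$ for which $v_l=(z_{y_l}-z_y)/r$ satisfies
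$$
\|v_l-e_l\|\le(2C_1+2)/C_\sharp+Rr\le1/(2d).
$$
Thus $rv_l$ is one of the fitted vectors, and the projection of $v_l$ onto $T$ lies within $Ch$ of $\hat T_y$. Every unit vector of $T$ is a combination of these projections with a coefficient vector of norm at most two. It follows that the orthogonal projection $Q:T\to\hat T_y$ satisfies
$$
\|Qv-v\|\le Ch\|v\|. \tag{A.12}
$$
In particular, $Q$ is a bijection with $|\det Q|=1+O(h)$.

By Lemma 3(c) and (A.12), some $w_y\in F_y$ is within $Ch^2$ of $x_y$. The maps $v\mapsto\exp_{x_y}v$ and $v\mapsto w_y+Qv$ parametrize $\mathcal M$ and $F_y$, and
$$
\|\exp_{x_y}v-x_y-v\|+\|w_y+Qv-x_y-v\|\le C(h^2+\|v\|^2). \tag{A.13}
$$

Put $\Psi(w)=K_h\{(\Pi w-y)/h\}$, and let $r_1$ be a small constant. For $\|v\|\le r_1$, every $w$ on the segment between $\exp_{x_y}v$ and $w_y+Qv$ satisfies $|\Pi w-y|\ge\|v\|/4-Ch$, by Lemma 1(iii) and (A.13). Hence (A.7) bounds $|\Psi|$ on this segment by $C(1+\|v\|/h)^{-N}$, and gives
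$$
|\Psi(\exp_{x_y}v)-\Psi(w_y+Qv)|\le Ch(1+\|v\|/h)^{2-N}.
$$
In exponential coordinates, the density of $X$ is $f(x_y)+O(\|v\|)$. The parts of $\mathcal M$ and $F_y$ outside the images of $\{\|v\|\le r_1\}$ contribute $O(h^N)$ to the integrals of $\Psi$, by Lemma 1, (A.7) and (A.12). Integrating over $v$ yields
$$
E\Psi(X)=f(x_y)\int_{F_y}\Psi+O(h^{d+1}).
$$
With (A.10), this shows that $\int_{F_y}\Psi\ge ch^d$ and $|\hat f_y-f(x_y)|\le Ch$.

Together with (A2), (A.11) and (A.13), we obtain three properties of the graph:

- every vertex $w$ is within $Ch^2$ of a point $\bar w\in\mathcal M$;
- every point of $\mathcal M$ is within $Ch^2$ of a vertex;
- $|\hat f_w^{-\beta}-f(x)^{-\beta}|\le C(h+\|w-x\|)$ for every vertex $w$ and every $x\in\mathcal M$.

#### A.5 Shortest paths

Let $w,w'$ be vertices, and let $G$ be their graph distance.

Take a path in $\mathcal M$ from $\bar w$ to $\bar w'$ whose Fermat cost is within $h$ of the infimum. Its length is at most $C$, so it can be cut into at most $C/h$ arcs of length at most $h$. Replace the cut points by vertices within $Ch^2$, using $w$ and $w'$ at the ends. Consecutive vertices are within $2h$ of each other, and each edge weight exceeds the cost of its arc by at most $Ch^2$. Therefore
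$$
G\le d_{\mathcal M,\alpha}(\bar w,\bar w')+Ch .
$$

Conversely, this bound shows that a shortest graph path has total $\mathcal L^2$ length at most $C$. Group its edges into at most $C/h$ consecutive blocks with lengths in $[h,3h]$, the last block being possibly shorter. For a block of length $l$ from $w_1$ to $w_2$, Lemma 1(ii) gives $d_{\mathcal M}(\bar w_1,\bar w_2)\le l+Ch^2$. Hence
$$
d_{\mathcal M,\alpha}(\bar w_1,\bar w_2)\le\mu f(\bar w_1)^{-\beta}l+Ch^2\le(\text{weight of the block})+Ch^2 .
$$
Summing over the blocks gives $d_{\mathcal M,\alpha}(\bar w,\bar w')\le G+Ch$.

Finally, if $w$ is the vertex nearest to $v$ and $x\in\mathcal M$, then $\|\bar w-x\|\le2\|v-x\|+Ch^2$. Lemma 1(ii) and the triangle inequality now give (4.1). ∎

### B Proof of Theorem 2

**Upper bound.** Take
$$
h=B\big[J^{-1}+\{\min(J,n^\kappa)\log n\}^{-1/2}\big],\qquad B\ge\max(C_0,1).
$$
The Fermat diameter is bounded by a constant, so the zero estimator suffices if $h>h_0$. Otherwise, cap $\hat d$ at that constant. By Theorem 1, its risk is at most $C(h+\delta_{n,J,h})$. Moreover,
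$$
nh^{d+4}e^{-C/(Jh^2)}\ge n^{1-\kappa(d+4)/2-C/B^2}(\log n)^{-(d+4)/2}.
$$
The power of $n$ is positive for large $B$. Since $h\ge1/n$, it follows that $\delta_{n,J,h}\le Ch$.

**Lower bound.** Take standard normal errors and constant labels. Let $e_1=1$ and $e_l(t)=\sqrt2\cos\{(l-1)\pi t\}$ for $l\ge2$. The base model is the flat torus
$$
x_\theta=\sum_{l=1}^d(\sin\theta_l\,e_{2l-1}+\cos\theta_l\,e_{2l}),\qquad\theta\in(\mathbb R/2\pi\mathbb Z)^d,
$$
with the uniform density $f_0=(2\pi)^{-d}$. Let $\gamma_0$ be the path $\theta=(0,s,0,\dots,0)$, $0\le s\le\pi$. Its endpoints are at Fermat distance $\mu\pi f_0^{-\beta}$.

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If the target values under two models differ by $\Delta$, and the laws of the data are within total variation distance $1/2$, then every estimator has expected absolute error at least $\Delta/8$ under one of them.

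*Case $J<\log n$.* It suffices to obtain $\Delta\ge c/J$. Let $a=1/10$, keep $\theta$ uniform, and replace $x_\theta$ by
$$
x^*_\theta(t)=x_\theta(t)-aJ^{-2}\sin(J\theta_1)\{1-\cos(2\pi Jt)\}.
$$
The perturbation vanishes on the grid, so the data have the same law as in the base model.

We check Assumption A. The first two derivatives of the perturbation in $t$ are bounded uniformly in $J$, which gives (A3). Its first two derivatives in $\theta$ have $\mathcal L^2$ norm at most $2a$. Hence
$$
\|x^*_\theta-x^*_{\theta'}\|\ge(2/\pi-2a)\operatorname{dist}(\theta,\theta'),
$$
so $x^*$ is an embedding, and Taylor's formula gives (A1). Its Jacobian is bounded above and below and is Lipschitz, uniformly in $J$, which gives (A2). All these bounds depend only on $d$, and they also hold for $a=0$.

On $\{\theta_1=0\}$, we have $x^*_\theta=x_\theta$, so the new manifold contains $\gamma_0$. On this set, $\|\partial_lx^*_\theta\|=1$ for $l\ge2$, while
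$$
\|\partial_1x^*_\theta\|^2=(1-a/J)^2+a^2/(2J^2)\le1-a/J .
$$
By Hadamard's inequality, the density along $\gamma_0$ is at least $f_0(1-a/J)^{-1/2}$. The distance between the endpoints is therefore at most $\mu\pi f_0^{-\beta}(1-a/J)^{\beta/2}$, so $\Delta\ge c/J$.

*Case $J\ge\log n$.* It suffices to obtain $\Delta\ge c(J\log n)^{-1/2}$. Keep the flat torus, and use the density
$$
f_1(x_\theta)=f_0\{1+\omega^{-1}\cos(\omega\theta_1)\},\qquad\omega=\lceil5\sqrt{J\log n}\,\rceil .
$$
It satisfies (A2) uniformly in $\omega$ and equals $f_0(1+1/\omega)$ along $\gamma_0$. Hence $\Delta\ge c/\omega$.

Let $q_\theta(v)=(2\pi)^{-J/2}\exp[-\frac12\sum_j\{v_j-x_\theta(t_j)\}^2]$ for $v\in\mathbb R^J$. The densities of one observed curve under the two models differ by
$$
\omega^{-1}\operatorname{Re}\int e^{\mathrm i\omega\theta_1}q_\theta(v)f_0\,d\theta .
$$
The integrand is entire and periodic in $\theta_1$. We may therefore replace $\theta_1$ by $\theta_1+\mathrm is$, where $s=\sqrt{\log n/J}\le1$. The exponential factor then has modulus $e^{-\omega s}\le n^{-5}$.

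After this shift, the imaginary part of $x_\theta(t)$ is $\sinh(s)\{\cos\theta_1\,e_1(t)-\sin\theta_1\,e_2(t)\}$. Its square is at most $3\sinh^2s\le6s^2$. Consequently,
$$
\int|q_\theta(v)|\,dv=\exp\Big[\frac12\sum_j\{\operatorname{Im}x_\theta(t_j)\}^2\Big]\le e^{3Js^2}=n^3 .
$$
The two single-curve densities are thus within $n^{-2}$ in $L^1$. The laws of the full samples are within $1/(2n)$ in total variation, and the two-point bound completes the proof. ∎

### C Proof of Theorem 3

Let $\Omega$ be the event on which (4.1) holds. It does not depend on the labels. Fix $x\in\mathcal U$ with $\eta(x)\ge1/2+\eta_0$; the other case is symmetric. Let $\rho\le h_0$ be a small constant, chosen below, and take $c_0\le\rho$ small in terms of $\rho$ and $\eta_0$.

Call a labeled index *bad* if $\|\hat X_i-X_i\|>\rho$, and *good* otherwise. These events are independent across $i$. The expected number of bad indices is at most
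$$
n_\ell\nu/\rho^2\le c_0k/\rho^2\le\eta_0k/16 .
$$
By Lemma 1(ii), the expected number of labeled indices with $\|X_i-x\|\le\rho$ is at least $c\rho^dn_\ell\ge4k$. Chernoff's bounds show that, with probability at least $1-2e^{-ck}$, there are at most $\eta_0k/8$ bad indices and at least $2k$ indices with $\|X_i-x\|\le\rho$.

On this event and $\Omega$, at least $k$ indices satisfy $\hat d(x,\hat X_i)\le C\rho$, by (4.1). Hence all selected neighbors satisfy this inequality, and $\hat w_i\le e^{C\rho/\sigma_0}/k$. By (4.1) again, every good neighbor satisfies $d_{\mathcal M,\alpha}(x,X_i)\le C\rho$.

Choose $\rho$ so small that $\hat w_i\le2/k$ for all neighbors and, by (B2), $\eta(X_i)\ge1/2+\eta_0/2$ for all good neighbors. The bad neighbors have total weight at most $\eta_0/4$, so
$$
\sum_i\hat w_i\eta(X_i)\ge\frac12+\frac{\eta_0}4,\qquad\sum_i\hat w_i^2\le\frac2k .
$$
By (B3) and Hoeffding's inequality, the conditional probability that $\hat\phi(x)=0$ is at most $\exp(-\eta_0^2k/16)$. Therefore, uniformly over $x\in\mathcal U$,
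$$
P\{\hat\phi(x)\ne\phi^*(x)\}\le3e^{-ck}+\delta_{n,J,h}.
$$
The expected excess risk is the integral of this probability against $|2\eta-1|f$ over $\mathcal U$, which proves the theorem. ∎
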